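# The Strength of Multiple-Network Relaxations for Binary Optimization

Claude

*Autonomous unpublished manuscript*

Network-based approximate linear programs bound a discrete optimization problem by linking flows over several aggregations of a dynamic program. We study how strong such bounds can be when the networks are tailored to the instance. We consider unconstrained binary problems whose objective is an average of terms of fixed arity, and networks that share one arbitrary variable order. Imposing every valid linear equation on the flows gives a linear program that is solvable in time polynomial in the total size of the networks. Networks of polynomial size bring this program within any fixed $\varepsilon$ of the basic semidefinite bound on every instance. Our main result is a converse for random constraint satisfaction problems with $N$ variables, $\Delta N$ constraints, and any fixed predicate $P$. Let $\lambda(P)$ be the largest mean of $P$ under a pairwise uniform distribution. With high probability, polynomial size yields a bound of at most $\lambda(P)+O(\Delta^{-1/2})$, whereas every choice of order and networks of total size at most $e^{cN}$ yields at least $\lambda(P)-2/\Delta-\varepsilon$, where $c=c(P,\Delta,\varepsilon)>0$. This lower bound persists under semidefinite linking of the networks and under branching on variables. For maximum cut, polynomial size achieves the ratio $0.878$, and any fixed ratio above $16/17$ requires exponential size.

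*Key words*: discrete optimization, approximate linear programming, networks, decision diagrams, sums of squares

## 1. Introduction

Exact methods for discrete optimization depend on optimistic bounds, and dynamic programming is a flexible source of them. Aggregating the states of a dynamic program produces a small network whose longest path bounds the optimal value. This idea underlies state-space relaxations in routing (Christofides et al. 1981) and relaxed decision diagrams (Bergman et al. 2016).

One small network can record little about past decisions, so it is natural to use several. Nadarajah and Cire (2017) treat each network as a family of basis functions in an approximate linear program (ALP). The dual of this ALP, called S-NLP, synchronizes the flows of the networks. They show that its bound is at least as good as that of each network and that repeated disaggregation eventually makes it exact. They also ask whether the model can be solved when there are many networks.

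These results leave open what bound a given total network size can buy. The difficulty is that the networks and the variable order are chosen after the instance is seen. Lower bounds for extended formulations concern models fixed before the objective is known. Lower bounds for lift-and-project hierarchies do not apply either, because small networks compute parities and weighted sums of all the variables.

We answer the question for random constraint satisfaction problems of large constant density. We first define a model, A-NLP, that links the networks by all valid linear equations and is polynomially solvable for any number of networks. With networks of polynomial size, it matches the basic semidefinite programming (SDP) bound up to any fixed $\varepsilon$ (Theorem 1).

Our main result (Theorem 2) shows that on random instances nothing substantially better is possible below exponential size. For example, consider random 1-in-3 satisfiability with $N$ variables. Up to errors that vanish as the density grows, the optimal fraction of satisfied constraints is $3/8$, networks of polynomial size certify $3/4$, and no networks of size $e^{cN}$ certify less than $3/4$. One network with fewer than $2^{N+1}$ arcs is exact, so the exponent is optimal up to the constant. The lower bound holds for all variable orders simultaneously. It also covers S-NLP, with size measured by its number of variables, as well as semidefinite linking and branch and bound. Theorem 3 gives an exponential lower bound for a quadratic problem, maximum cut.

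Throughout, variables are binary and unconstrained, objective terms have fixed arity, and the networks in one model share a variable order, as they do in S-NLP. We do not analyze the chordal relaxation of S-NLP proposed by Nadarajah and Cire.

We review related work in §2 and give background in §3. We present A-NLP and its guarantee in §4 and the lower bounds in §5, and conclude in §6. All proofs are in the appendix.

## 2. Literature Review

The linear programming approach to approximate dynamic programming is analyzed by de Farias and Van Roy (2003) and applied to a deterministic combinatorial problem by Toriello (2014). Martin (1987) and Bergman and Cire (2018) connect network formulations through equations on shared variables. A-NLP includes all such equations. It finds them by linear algebra, as in equivalence tests for weighted automata (Tzeng 1992).

Size lower bounds for instance-independent relaxations are due to Chan et al. (2016) and Kothari et al. (2022) for linear programs and to Lee et al. (2015) for SDPs. Brown-Cohen and Raghavendra (2020) treat linear programs on random instances. For constraint satisfaction, Kothari and Lin (2026) recently obtained the SDP bound $\exp(\Omega(N/\log^2N))$, and Pelleriti and Pokutta (2026) obtained $\exp(\Omega(N))$; OpenAI (2026) treats matching. These results concern matrices with one row per instance and do not bound a model built for a single instance. The distinction matters. Instance-independent linear programs of polynomial size cannot beat the ratio $1/2$ for maximum cut by a constant (Chan et al. 2016), while A-NLP with tailored networks attains $0.878$.

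The closest results for individual instances are the degree lower bounds for sums of squares by Grigoriev (2001), Schoenebeck (2008), and Kothari et al. (2017). Atserias and Hakoniemi (2019) convert such bounds into bounds on the number of monomials. We use the theorem of Kothari et al. (2017) and extend its conclusion, with a small additive loss, to squares of arbitrary degree that are represented by networks. Lower bounds for refutations by ordered decision diagrams (Krajíček 2008, Buss et al. 2020) concern exact unsatisfiability of specially constructed formulas. We know of no earlier tight bound for instance-dependent collections of networks.

Our proof uses an idea of Kothari and Lin (2026), who build on Lee et al. (2015): after noise is applied, a positive semidefinite matrix function has a factor with little high-degree Fourier mass. Their version loses a squared logarithm, and Pelleriti and Pokutta (2026) give a related approximation theorem with a linear exponent. We claim no priority for this type of statement. We prove the form we need (Lemma 1) by an argument different from that of Kothari and Lin. The step that converts it into a bound for one instance and every order (Proposition 3 and its applications) is, to our knowledge, new.

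## 3. Background Material

We define the problem class and networks in §3.1, recall S-NLP in §3.2, and introduce semidefinite bounds in §3.3.

### 3.1. Problem Class and Networks

We consider
$$V^*:=\max_{x\in\{\pm1\}^N}g(x),\qquad g=\sum_{e=1}^m w_eg_e .$$
Each *term* $g_e$ takes values in $[0,1]$ and depends on at most $r$ variables, called its scope. The arity $r$ is fixed, the weights are nonnegative and sum to one, and all data are rational.

Fix an order of the variables and index them accordingly. The associated dynamic program chooses $x_n$ at stage $n$, and its state is the prefix $(x_1,\dots,x_{n-1})$. Its reward $R_n(x)$ is the weighted sum of the terms whose last variable is $x_n$.

A *network* has a set of nodes at each stage $1,\dots,N+1$, with a single root at stage 1. Each node at a stage $n\le N$ has two arcs to the next stage, one for each value of $x_n$. A node aggregates the prefixes that reach it. A *family* is a collection of networks $\mathcal B_1,\dots,\mathcal B_K$ with the same order. Its *size* is the cardinality of the set $\mathcal A$ of all its arcs. For $a\in\mathcal A$, let $I_a(x)$ equal one if the path of $x$ uses $a$, and zero otherwise.

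**Example 1.** The *local network* of a set $S$ of variables records the values seen so far in $S$ and has at most $N2^{|S|+1}$ arcs. The *counting network* of an affine function with integer coefficients records its partial sum. Every nonnegative function of $x_S$, or of the value of the affine function, is a nonnegative combination of the last-stage arc indicators of the corresponding network. ■

### 3.2. Synchronized Network Linear Program

The ALP of Nadarajah and Cire (2017) assigns a weight to each node. It lets $\hat V_n(x)$ be the total weight of the $K$ nodes that $x$ visits at stage $n$, and minimizes $\hat V_1$ subject to
$$\hat V_n(x)\ge R_n(x)+\hat V_{n+1}(x)\quad\text{for all }n,x,\qquad \hat V_{N+1}=0. \tag{1}$$
Its dual, S-NLP, has a variable for each stage, action, and $K$-tuple of nodes reached by some prefix. The next example shows that the size of the networks does not measure the cost of this model when $K$ is large. Pommerening et al. (2017) give a related hardness result in planning.

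**Example 2.** Take the local networks of all scopes. The functions $\hat V_n=V^*-\sum_{i<n}R_i$, $n\le N$, are sums of node weights and satisfy (1). S-NLP is therefore exact with networks of linear size, and computing its value is NP-hard. ■

### 3.3. Semidefinite Bounds

Put $x_0=1$. The *basic SDP* (Raghavendra 2008) chooses a positive semidefinite (psd) matrix $X$, indexed by $0,\dots,N$ and with unit diagonal, and a distribution $\nu_e$ on the assignments of each scope. It requires $X_{ij}=\mathbb E_{\nu_e}x_ix_j$ whenever each of $i,j$ is zero or in the scope of $e$. It maximizes $\sum_ew_e\mathbb E_{\nu_e}g_e$, and we denote its value by $V^{\rm basic}$.

Write $\chi_S=\prod_{i\in S}x_i$. Degrees refer to the expansion $f=\sum_S\hat f(S)\chi_S$, and $f^{\le k}$ is the part of degree at most $k$. A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2D$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le D$. On any $D$ variables it agrees with a true distribution. Finally, $T_\delta f(x)$ is the mean of $f$ after each coordinate of $x$ is flipped independently with probability $\delta$.

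## 4. Affine Synchronization of Networks

In this section, we formulate a tractable model for any number of networks (§4.1) and show that it attains the basic SDP bound (§4.2).

### 4.1. Formulation

Assume that $g=\sum_a\rho_aI_a$ for some arc rewards $\rho_a$. This holds if the family contains the local networks of the scopes. Let $H_{aa'}=\mathbb E[I_a(x)I_{a'}(x)]$ for uniform $x$, and let $\mathcal A_0$ be the two arcs leaving the root of $\mathcal B_1$. Define
$$V^{\rm lin}:=\max_{\mu,\theta}\Big\{\sum_{a\in\mathcal A}\rho_a\mu_a:\ \mu=H\theta,\ \ \sum_{a\in\mathcal A_0}\mu_a=1,\ \ \mu\ge0\Big\}. \tag{A-NLP}$$

**Proposition 1.** *A vector $\mu\ge0$ is feasible for A-NLP if and only if it satisfies every linear equation that holds for all vectors $(I_a(x))_{a\in\mathcal A}$. The model can be built and solved in time polynomial in its input, and*
$$V^{\rm lin}=\min\Big\{\beta:\ \beta-g=\sum_a\omega_aI_a\ \text{ for some }\omega\ge0\Big\}. \tag{2}$$

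Identity (2) suggests a semidefinite strengthening:
$$V^{\rm sos}:=\inf\Big\{\beta:\ \beta-g=\sum_iq_i^2\ \text{ for some }q_i\in\operatorname{span}\{I_a:a\in\mathcal A\}\Big\}.$$
Since $I_a^2=I_a$, we have $V^*\le V^{\rm sos}\le V^{\rm lin}$. With the local networks of all $k$-sets, these two bounds are those of the Sherali–Adams and Lasserre hierarchies. They also dominate S-NLP at a comparable model size.

**Proposition 2.** *Suppose each variable lies in at most $d$ scopes. For every S-NLP model with $M$ variables, some family of size at most $N2^{rd}M$ has $V^{\rm lin}$ no larger than the value of that model.*

### 4.2. Attaining the Semidefinite Bound

An SDP bound can be recovered from linear cuts that express the nonnegativity of squared affine functions (see, e.g., Sherali and Fraticelli 2002). After rounding, each such cut follows from the nonnegativity of flow in a counting network. This leads to the following guarantee.

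**Theorem 1.** *For every instance, variable order, and $\varepsilon>0$, one can construct a family with $V^{\rm lin}\le V^{\rm basic}+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. It consists of $N+1$ counting networks and the local networks of the scopes and of the pairs of variables.*

For maximum cut, Theorem 1 and the analysis of Goemans and Williamson (1995) give a family of polynomial size with $V^*\ge0.878\,V^{\rm lin}$. The construction solves an SDP. It therefore describes the strength of networks and does not provide a faster way to compute the SDP bound.

## 5. Limits of Network Relaxations

We state the main result in §5.1 and its counterpart for maximum cut in §5.2. In §5.3 we present the principle behind both.

### 5.1. Random Instances

Fix $r\ge3$, a function $P:\{\pm1\}^r\to[0,1]$ with rational values, and an integer $\Delta\ge1$. A *random instance* has $m=\Delta N$ independent terms of equal weight. Each applies $P$ to a uniformly random ordered tuple of $r$ distinct variables, multiplied by independent uniform signs. A distribution on $\{\pm1\}^r$ is *pairwise uniform* if every pair of coordinates is uniform. Let $\bar P$ be the uniform mean of $P$, and define
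$$\lambda(P):=\max\{\mathbb E_\nu P:\ \nu\text{ is pairwise uniform}\}.$$
An event holds *with high probability* if its probability tends to one as $N\to\infty$.

**Theorem 2.** *For every $P$, $\Delta$, and $\varepsilon>0$, there is $c>0$ such that a random instance has the following properties with high probability.*

*(i) $V^*\le\bar P+\Delta^{-1/2}$.*

*(ii) In every order, the polynomial-size family of Theorem 1 has $V^{\rm lin}\le\lambda(P)+4r^2\Delta^{-1/2}+\varepsilon$.*

*(iii) In every order, every family of size at most $e^{cN}$ has*
$$V^{\rm lin}\ge V^{\rm sos}\ge\lambda(P)-2/\Delta-\varepsilon .$$
*The same holds for every subproblem obtained by fixing at most $cN$ variables.*

Part (iii) is the main claim. Part (i) is standard, and part (ii) combines Theorem 1 with the known behavior of the basic SDP on random instances (Barak et al. 2013).

**Example 3.** For 3-SAT, $\bar P=7/8$ and $\lambda(P)=1$. For parity equations on three variables, $\bar P=1/2$ and $\lambda(P)=1$. At large density, networks of subexponential size give a nearly trivial bound for both problems. For 1-in-3 satisfiability, $\bar P=3/8$ and $\lambda(P)=3/4$. ■

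Because part (iii) covers every family, it applies to every rule for selecting and disaggregating networks. It also applies to search procedures that rebuild the networks at each node.

**Corollary 1.** *In the setting of Theorem 2, the following holds with high probability. Consider a branch-and-bound tree that branches on variables and has fewer than $2^{cN}$ leaves. Each leaf may use its own order. It is bounded either by $V^{\rm lin}$ or $V^{\rm sos}$ for a family of size at most $e^{cN}$, or by an S-NLP model with at most $e^{cN/2}$ variables. Then some leaf has a bound of at least $\lambda(P)-2/\Delta-\varepsilon$.*

### 5.2. Maximum Cut

Lower bounds for networks do not pass automatically through reductions, because an order may group auxiliary variables so that they reveal several original variables at once. We handle this for the reduction of Trevisan et al. (2000) and recover, without complexity assumptions, the ratio of Håstad (2001).

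**Theorem 3.** *For every $\varepsilon>0$, there are $c>0$ and maximum cut instances with nonnegative weights, arbitrarily many vertices $N$, and $O(N)$ edges, on which every family of size at most $e^{cN}$, in every order, has $V^{\rm sos}\ge(17/16-\varepsilon)V^*$.*

### 5.3. From Degree to Network Size

Cut the order into $t$ consecutive blocks. A network passes information between blocks only through its current node, which has the following standard consequence.

**Observation 1.** *For every family there are spaces $\mathcal V_j$ of functions of the $j$-th block, each of dimension at most $|\mathcal A|^2+1$, such that every $I_a$ lies in $\mathcal V_1\otimes\dots\otimes\mathcal V_t$.*

This is the only property of networks that the lower bounds use. Functions in $\mathcal V_j$ may have high degree, and the next lemma lowers it at the cost of a little noise.

**Lemma 1.** *For every $\delta\in(0,1/2)$ and $\kappa>0$, there is $c>0$ such that the following holds for all large $b$. Let $A$ map a cube of dimension at most $b$ to psd matrices of order at most $e^{cb}$ and trace at most one. Then $T_\delta A=G^\top G$ for a matrix function $G$ with $\mathbb E\|G-G^{\le\kappa b}\|_F^2\le e^{-2cb}$.*

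The error in Lemma 1 is measured under the uniform distribution, and a pseudo-expectation can magnify such errors enormously. We show that this does not happen if the pseudo-expectation is uniform on each block separately, however it correlates the blocks.

**Proposition 3.** *For every integer $t\ge1$ and $\delta\in(0,1/2)$, there is $c>0$ such that the following holds for all large $b$. Partition the variables into $t$ blocks of size at most $b$. Let $\tilde{\mathbb E}$ have level $2b$ and agree with the uniform distribution on each block. Let $\mathcal V_j$ be a space of functions of block $j$ with $\dim\mathcal V_j\le e^{cb}$. If $h\le1$ has degree at most $cb$ and is a sum of squares of elements of $\mathcal V_1\otimes\dots\otimes\mathcal V_t$, then*
$$\tilde{\mathbb E}\,T_\delta h\ge-e^{-cb}.$$

To prove Theorem 2(iii), we adapt the pseudo-expectation to the order. Giving up at most $2N$ of the $\Delta N$ terms makes every block uniform. Proposition 3 then applies to $h=\beta-g$.

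## 6. Conclusions

On random constraint satisfaction problems of large constant density, the best bound from linearly linked networks with a common order is essentially the same at polynomial size and at size $e^{cN}$. Counting networks derived from an SDP solution attain it. Disaggregation, reordering, semidefinite linking, and branching on variables cannot substantially improve it within that size. The constant $c$ from our proof is very small, so this conclusion is asymptotic. Two questions remain open: the exact ratio for maximum cut between $0.878$ and $16/17$, and the strength of one model whose networks use many different orders.

---

# Online Appendix

## EC.1. Proofs for §4

**Proof of Proposition 1.** Let $I(x)=(I_a(x))_a$. Since $H=2^{-N}\sum_xI(x)I(x)^\top$, the range of $H$ is the span of the vectors $I(x)$. Each of them has unit flow on $\mathcal A_0$, so the equations of A-NLP describe their affine hull. The integer $2^NH_{aa'}$ is obtained by counting paths in the product of the networks containing $a$ and $a'$. The model can therefore be built in polynomial time.

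The model is feasible. It is bounded because $\mu$ is a unit flow in each network. Its dual minimizes $\beta$ subject to $\omega\ge0$ and the orthogonality of $\beta\mathbf 1_{\mathcal A_0}-\rho-\omega$ to every $I(x)$. This is (2). □

**Proof of Proposition 2.** Take an optimal solution of (1). Then $\hat V_1-g=\sum_n\sigma_n$, where $\sigma_n=\hat V_n-R_n-\hat V_{n+1}\ge0$. The reachable node tuples form a network with at most $M$ arcs. For each $n$, take its product with the local network of the at most $rd$ variables on which $R_n$ depends. This product has at most $2^{rd}M$ arcs, and its stage-$n$ arc determines both $R_n$ and $\sigma_n$. Apply (2) to these $N$ products. □

**Proof of Theorem 1.** Let $\tilde x=(1,x)$. Let $\mathcal C$ be the cone of functions $\tilde x^\top Q\tilde x+\sum_eh_e$, where $Q$ is psd and $h_e\ge0$ depends on the scope of $e$. The span of $\mathcal C$ has a basis of monomials $\chi_S$ with $1\pm\chi_S\in\mathcal C$, so $1$ is interior to $\mathcal C$ in that span.

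If $\beta-g\notin\mathcal C$, separation gives a functional $L\ge0$ on $\mathcal C$ with $L(1)=1$ and $L(g)\ge\beta$. The matrix $L(\tilde x\tilde x^\top)$ and the restrictions of $L$ to the scopes are feasible for the basic SDP. Hence $\beta-g\in\mathcal C$ for all $\beta>V^{\rm basic}$. Taking uniform means shows that the associated matrix has $\operatorname{tr}Q\le\beta$.

For symmetric $Q$, let $\Phi(Q)$ be the least $\beta$ such that $\beta-g-\tilde x^\top Q\tilde x$ is a sum of nonnegative functions, each depending on a scope or a pair of variables. This is the value of a linear program of polynomial size. It is convex in $Q$. It is also 1-Lipschitz in the entrywise $\ell_1$ norm, because $|a|+ax_ix_j\ge0$. Its minimum over psd matrices of trace at most two is at most $V^{\rm basic}$. The ellipsoid method (Grötschel et al. 1988) finds such a matrix $Q$ with $\Phi(Q)\le V^{\rm basic}+\varepsilon/2$.

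Let $U=\lceil10(N+1)^3/\varepsilon\rceil$. Approximate the columns of $Q^{1/2}$ entrywise within $1/U$ by vectors $a_l/U$, where $a_0,\dots,a_N$ are integral with entries of magnitude at most $3U$. The matrix $Q'=U^{-2}\sum_la_la_l^\top$ is within $5(N+1)^3/U\le\varepsilon/2$ of $Q$ in entrywise $\ell_1$ norm. The counting network of $a_l^\top\tilde x$ has $O(N^2U)$ arcs. By Example 1 and (2), $V^{\rm lin}\le\Phi(Q')\le V^{\rm basic}+\varepsilon$. □

## EC.2. Proof of Lemma 1

We simulate the noise by many weak observations of $x$, in the spirit of stochastic localization (Eldan 2013), and average them out one at a time. Each removal multiplies the degree by an absolute constant.

A *$\tau$-observation* of $x$ is a sign vector $y$ whose coordinates independently agree with those of $x$ with probability $(1+\tau)/2$. For a parameter $\ell\ge1$, put
$$p=1+1/\ell,\qquad\eta=e^{-\ell}.$$
We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|$ for the Schatten $2p$-norm, so that $\|X\|^2=\|X^\top X\|_p$. Matrices may be padded with zero rows. After padding, two matrices with the same $X^\top X$ differ by an orthogonal left factor.

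The first lemma is close to an inequality of Ricard (2016).

**Lemma EC.1.** *Let $y$ be a random sign taking each value with probability at least $1/4$. Let $B_+,B_-$ be psd, $\bar B=\mathbb EB_y$, and $D_y=B_y^{1/2}-\bar B^{1/2}$. Then*
$$\operatorname{tr}\bar B^p+(p-1)\,\mathbb E\|D_y\|^{2p}\le\mathbb E\operatorname{tr}B_y^p .$$

*Proof.* Restricting to the range of $\bar B$, assume that $Y=\bar B^{1/2}$ is invertible. Fix $y$, and write $X=B_y^{1/2}$ and $D=X-Y$. For $s\ge0$, convexity gives $s^{2p}\ge s\,(1+(2p-1)(s-1))$. Equivalently,
$$s^{2p}-1-p(s^2-1)\ge(p-1)(s-1)^2 .$$
For unit eigenvectors $a$ of $X$ and $a'$ of $Y$, with eigenvalues $\xi$ and $\zeta$, take $s=\xi/\zeta$ and multiply by $\zeta^{2p}\langle a,a'\rangle^2$. Summing over both eigenbases gives
$$\operatorname{tr}B_y^p-\operatorname{tr}\bar B^p-p\operatorname{tr}\big(\bar B^{p-1}(B_y-\bar B)\big)\ge(p-1)\operatorname{tr}(D^2Y^{2p-2}). \tag{EC.1}$$

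Since $B_y\preceq4\bar B$ and the square root is operator monotone, $-Y\preceq D\preceq Y$. Consider $Y^{\alpha(z)}DY^{\alpha(z)}$ with $\alpha(z)=(pz-1)/2$. On $\operatorname{Re}z=0$, its operator norm is at most one. On $\operatorname{Re}z=1$, its squared Frobenius norm is $\operatorname{tr}(Y^{p-1}DY^{p-1}D)\le\operatorname{tr}(D^2Y^{2p-2})$. At $z=1/p$ it equals $D$. The three-lines theorem for Schatten norms yields $\|D\|^{2p}\le\operatorname{tr}(D^2Y^{2p-2})$. Insert this in (EC.1) and average over $y$. □

The next lemma averages out the observation of one coordinate.

**Lemma EC.2.** *Let $x$ be a nonconstant random sign and $y$ a $\tau$-observation of it, with $\tau^2\le1/(100\ell)$. Let $\phi(x)$ and $\phi_y(x)$ be $x$ standardized under its law and under its law given $y$. For any matrix functions $Z_y(x)=u_y+\phi_y(x)v_y$, there is $Z(x)=u+\phi(x)v$ with $Z^\top Z=\mathbb E[Z_y^\top Z_y\mid x]$ and*
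$$\big\|[u,\ 2v]\big\|^{2p}\le(1+\eta)\,\mathbb E\big\|[u_y,\ 7v_y]\big\|^{2p},$$
*where brackets denote horizontal concatenation.*

*Proof.* Let $B_y=u_y^\top u_y$. Multiplying each $Z_y$ by an orthogonal matrix, assume that $u_y$ is $B_y^{1/2}$ padded with zero rows. Define
$$Z(x)=\begin{pmatrix}\mathbb E[Z_y(x)\mid x]\\[2pt] \tfrac12\sqrt{1-\tau^2}\,\big(Z_+(x)-Z_-(x)\big)\end{pmatrix}. \tag{EC.2}$$
The decomposition of a second moment into squared mean and variance gives $Z^\top Z=\mathbb E[Z_y^\top Z_y\mid x]$. Averaging over $x$ gives $u^\top u+v^\top v=\bar B+\mathbb Ev_y^\top v_y$. Therefore
$$\|u\|^2\le\|\bar B\|_p+\mathbb E\|v_y\|^2 .$$

The map (EC.2) is linear, so we can bound the two contributions to $v$ separately. By the same second-moment identity, the part $\phi_yv_y$ contributes a matrix $v'$ with $v'^\top v'\preceq\mathbb Ev_y^\top v_y$. The image of the part $u_y$ depends on $x$ only through $\tau x(u_+-u_-)/2$. Hence
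$$\|v\|\le(\mathbb E\|v_y\|^2)^{1/2}+\tfrac\tau2\|u_+-u_-\| .$$
Each value of $y$ has probability at least $1/4$, so $\|u_+-u_-\|^2\le8\,\mathbb E\|D_y\|^2$. It follows that
$$\big\|[u,2v]\big\|^2\le\|u\|^2+4\|v\|^2\le\|\bar B\|_p+\mathbb E\big(9\|v_y\|^2+16\tau^2\|D_y\|^2\big).$$

For $a,a'\ge0$, convexity gives $(a+a')^p\le(1+\eta)^{p-1}(a^p+\eta^{1-p}a'^p)$, and here $\eta^{1-p}=e$. Using also Jensen's inequality, $p\le2$, and $16\tau^2\le1$, we obtain
$$\big\|[u,2v]\big\|^{2p}\le(1+\eta)\Big(\operatorname{tr}\bar B^p+32e\tau^2\,\mathbb E\|D_y\|^{2p}+2e\,9^p\,\mathbb E\|v_y\|^{2p}\Big).$$
Now $32e\tau^2\le p-1$ and $2e\,9^p\le49^p$. By Lemma EC.1, the right side is at most $(1+\eta)\mathbb E(\|u_y\|^{2p}+\|7v_y\|^{2p})$. Finally, $\|u_y\|^{2p}+\|7v_y\|^{2p}\le\|[u_y,7v_y]\|^{2p}$, because deleting the off-diagonal blocks of a Gram matrix does not increase its Schatten norm. □

We next average out one observation of the whole vector.

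**Lemma EC.3.** *Let $k=\eta b\ge1$ and $\tau^2\le1/(100\ell)$. Let $x$ have a product law of full support on a cube of dimension $n\le b$, and let $y$ be a $\tau$-observation of $x$. For each $y$, let $Y_y(x)$ be a matrix function with $M\le e^k$ columns, degree at most $k$, and $\mathbb E[\|Y_y\|_F^2\mid y]\le1$. Then there is $Z(x)$ with $Z^\top Z=\mathbb E[Y_y^\top Y_y\mid x]$ whose orthogonal projection $Y$ onto degree at most $e^4k$ satisfies $\mathbb E\|Z-Y\|_F^2\le e^{-2k}$.*

*Proof.* We average out $y_1,\dots,y_n$ in turn. After $i$ steps we have, for each $y_{>i}$, a matrix function of $x$ with Gram matrix $\mathbb E[Y_y^\top Y_y\mid x,y_{>i}]$. Expand it as $\sum_S\phi_S(x)C_S$ in the orthonormal product basis for the law of $x$ given $y_{>i}$. Let $\mathcal C_i$ be the horizontal concatenation of the matrices $w_SC_S$, where
$$w_S=2^{|S\cap\{1,\dots,i\}|}\,7^{|S\setminus\{1,\dots,i\}|}.$$
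Initially, $\|\mathcal C_0\|^2\le\|\mathcal C_0\|_F^2\le49^k$.

For the next step, fix $y_{>i+1}$. For each value $y$ of $y_{i+1}$, let $u_y$ and $v_y$ concatenate $w_SC_S$ and $w_SC_{S\cup\{i+1\}}$, respectively, over $S\not\ni i+1$. The current function is $(u_y+\phi_y(x_{i+1})v_y)\Psi$, where $\Psi$ stacks the matrices $w_S^{-1}\phi_S(x)\,\mathrm{Id}$. The matrix $\Psi$ depends on neither $x_{i+1}$ nor $y_{i+1}$. Replacing the first factor by the function from Lemma EC.2 thus gives the required Gram matrix, and $\mathbb E\|\mathcal C_{i+1}\|^{2p}\le(1+\eta)\mathbb E\|\mathcal C_i\|^{2p}$.

The final function $Z$ therefore has $\|\mathcal C_n\|^2\le(49e)^k$. A matrix with $R$ columns satisfies $\|X\|_F^2\le R^{1-1/p}\|X\|^2$, and $1-1/p=1/(\ell+1)$. For $j\ge k$, we have $\binom nj\le(eb/k)^j=e^{(\ell+1)j}$. Consequently,
$$\sum_{|S|=j}\|C_S\|_F^2\le e^{k}\,e^{j}\,4^{-j}(49e)^k .$$
The sum of these bounds over $j>e^4k$ is at most $4(49e^2)^k(e/4)^{54k}\le e^{-2k}$. □

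**Proof of Lemma 1.** Put $k_j=e^{-4j}b$ and $\tau_j^2=1/(400j)$. Choose $J\ge1$ with $e^{-4(J-1)}\le\kappa$. Since the harmonic series diverges, we can choose $J'\ge J$ with $\exp(-\frac12\sum_{j=J}^{J'}\tau_j^2)\le\delta$. Set $c=e^{-4J'}/2$.

Let $x$ be uniform, and let $y^j$, $J\le j\le J'$, be conditionally independent $\tau_j$-observations of $x$. Estimate $x_i$ by the sign of $\sum_j\tau_jy^j_i$, breaking ties at random. By symmetry and Hoeffding's inequality, the errors are independent of each other and of $x$, with a common probability of at most $\delta$. Further independent flips produce an estimate $x'$ with error probability exactly $\delta$.

Write $o_j=(y^J,\dots,y^j)$, with $o_{J-1}$ empty, and let $F_j=\mathbb E[A(x')\mid x,o_j]$. Then $F_{J'}$ does not depend on $x$, and $F_{J-1}=T_\delta A$. By downward induction, we construct matrix functions $G_j,Y_j$ of $(x,o_j)$ such that $Y_j$ has degree at most $k_j$ in $x$ and
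$$G_j^\top G_j=F_j,\qquad\mathbb E[\|Y_j\|_F^2\mid o_j]\le1,\qquad\big(\mathbb E\|G_j-Y_j\|_F^2\big)^{1/2}\le(J'-j)e^{-2cb}.$$

Start with $G_{J'}=Y_{J'}=F_{J'}^{1/2}$. Given $o_{j-1}$, the law of $x$ is a product law of full support. Apply Lemma EC.3 to $Y_j$ with $\ell=4j$. This gives $Z$ and its projection $Y_{j-1}$, which has degree at most $k_{j-1}$ and conditional second moment at most one.

Stack the matrices $\Pr(y^j\mid x)^{1/2}Y_j$ over all values of $y^j$ to form $\tilde Y$, and form $\tilde G$ from $G_j$ likewise. Since $\tilde Y^\top\tilde Y=Z^\top Z$, we have $Z=O\tilde Y$ for an orthogonal matrix $O$ depending on $(x,o_{j-1})$. Set $G_{j-1}=O\tilde G$. Then $G_{j-1}^\top G_{j-1}=F_{j-1}$ and $\mathbb E\|G_{j-1}-Z\|_F^2=\mathbb E\|G_j-Y_j\|_F^2$. The projection adds at most $e^{-k_j}\le e^{-2cb}$ to the error, which completes the induction.

Take $G=G_{J-1}$. Its truncation $G^{\le\kappa b}$ is at least as close to $G$ as $Y_{J-1}$ is, and $J'e^{-2cb}\le e^{-cb}$ for large $b$. □

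## EC.3. Proofs of Observation 1 and Proposition 3

**Proof of Observation 1.** For a node $u$ at the start of block $j$ and an arc $a$ in that block, consider the indicator that the values in block $j$ lead from $u$ through $a$. Let $\mathcal V_j$ be spanned by these indicators and the constant function. It contains the indicator of moving from $u$ to any given node at the end of the block. Summing over the nodes visited at the block boundaries writes $I_a$ as a sum of products of such functions. □

**Proof of Proposition 3.** We truncate the blocks at widely separated degrees. The factors of lower degree are then controlled by their Fourier coefficients, and those of higher degree by their boundedness.

*Constants.* Put $\kappa_t=1/(2t)$ and proceed downward. Given $\kappa_j$, choose $c_j>0$ no larger than the constant of Lemma 1 for $(\delta,\kappa_j)$, and such that $(1-2\delta)^{\kappa_j}\le e^{-c_j}$. For $j<t$, require also $c_j\le c_{j+1}$. Let $W_j=\sum_{i\le\kappa_jb}\binom bi$ and $W_0=1$. Choose $0<\kappa_{j-1}\le\kappa_j$ so small that
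$$W_{j-1}^{\,t}\le e^{c_jb/2}. \tag{EC.3}$$
The entropy bound on binomial sums permits this choice independently of $b$. Set $c=\min\{\kappa_1,c_1/(12t)\}$ and $M=e^{cb}$.

*A bounded representation.* We may assume that each $\mathcal V_j$ is nonzero. Fix a basis of $\mathcal V_j$, and choose $\dim\mathcal V_j$ points that maximize the absolute determinant of its evaluation matrix. Let $v_j$ be the column vector of the Lagrange basis for these points. By Cramer's rule, its entries take values in $[-1,1]$. Thus $A_j=v_jv_j^\top/M$ is psd with trace at most one.

The coefficients of any $q\in\bigotimes_j\mathcal V_j$ in the product basis are values of $q$. Since $h=\sum_iq_i^2\le1$, it follows that
$$h=\langle Q,\ A_1\otimes\dots\otimes A_t\rangle$$
for a psd matrix $Q$ with at most $M^{2t}$ entries, each of magnitude at most $M^t$.

By Lemma 1, write $F_j=T_\delta A_j=G_j^\top G_j$. Put $P_j=F_j^{\le\kappa_jb}$ and $Y_j=G_j^{\le\kappa_jb}$. Truncating block $j$ at degree $\kappa_jb$ does not change $T_\delta h$, because $\deg h\le\kappa_1b$. Hence
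$$T_\delta h=\langle Q,\ P_1\otimes\dots\otimes P_t\rangle .$$
We compare this function with
$$h'=\big\langle Q,\ \textstyle\bigotimes_jY_j^\top Y_j\big\rangle=\big\|(\textstyle\bigotimes_jY_j)\,Q^{1/2}\big\|_F^2 .$$
It is a sum of squares of functions of degree at most $b$, so $\tilde{\mathbb E}h'\ge0$.

*Two norm bounds.* For scalar or vector functions, let $\|u\|_\sim=(\tilde{\mathbb E}|u|^2)^{1/2}$ and $\|u\|_W=\sum_S|\hat u(S)|$. On functions of degree at most $2b$, the first is a seminorm and satisfies the Cauchy–Schwarz inequality. Every function to which we apply it below has degree at most $b+2\sum_j\kappa_jb\le2b$. When one of the two factors is scalar, the following hold.

(a) $\|uw\|_\sim\le\|u\|_W\|w\|_\sim$, by the triangle inequality and $\chi_S^2=1$.

(b) If $u$ depends on one block, then $\|u\|_\sim^2=\mathbb E|u|^2$ and $\|uw\|_\sim\le\max|u|\cdot\|w\|_\sim$. The equality is the uniformity assumption. The inequality holds because $\max|u|^2-|u|^2$ is the square of a function of that block.

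*Comparing one entry.* Fix an entry of the tensor products. Let $f_j$, $p_j$, and $s_j$ be the corresponding entries of $F_j$, $P_j$, and $Y_j^\top Y_j$. Then $f_j=\langle a_j,a'_j\rangle$ for two columns of $G_j$, and $s_j=\langle y_j,y'_j\rangle$ for their truncations. Pointwise, $|f_j|,|a_j|,|a'_j|\le1$.

By (b) and the choice of $c_j$, each of $f_j-p_j$, $a_j-y_j$, and $a'_j-y'_j$ has seminorm at most $e^{-c_jb}$. By Cauchy–Schwarz on the Fourier coefficients, $\|p_j\|_W$ and $\|y_j\|_W$ are at most $W_j^{1/2}$, and $\|s_j\|_W\le W_j$.

Let $u\in\{1,y_j\}$, so that $\|u\|_\sim\le1$. For $i>j$, put $w=up_{j+1}\cdots p_{i-1}$. Then (a), (b), and (EC.3) give
$$\|wp_i\|_\sim\le\|wf_i\|_\sim+\|w(f_i-p_i)\|_\sim\le\|w\|_\sim+W_{i-1}^{\,t}e^{-c_ib}\le\|w\|_\sim+1 .$$
Therefore
$$\|up_{j+1}\cdots p_t\|_\sim\le t. \tag{EC.4}$$
By (b), this also holds for $u=a'_j$. Now use the identities
$$\prod_jp_j-\prod_js_j=\sum_js_1\cdots s_{j-1}\,(p_j-s_j)\,p_{j+1}\cdots p_t,$$
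$$p_j-s_j=(p_j-f_j)\cdot1+\langle a_j-y_j,\ a'_j\rangle+\langle a'_j-y'_j,\ y_j\rangle .$$
In each of the $3t$ resulting terms, group $s_1\cdots s_{j-1}$ with the difference. By (a) and (EC.3), this group has seminorm at most $e^{-c_jb/2}$. The remaining group is bounded by (EC.4). Cauchy–Schwarz gives
$$\Big|\tilde{\mathbb E}\Big(\prod_jp_j-\prod_js_j\Big)\Big|\le3t^2e^{-c_1b/2}.$$
Summing against $Q$ yields $\tilde{\mathbb E}T_\delta h\ge\tilde{\mathbb E}h'-3t^2M^{3t}e^{-c_1b/2}\ge-e^{-cb}$ for large $b$. □

## EC.4. Random Instances

The *factor graph* joins each term to the variables in its scope. A *subgraph* is a set of these edges together with their endpoints. For a subgraph $\Gamma$, let $k(\Gamma)$, $v(\Gamma)$, and $i(\Gamma)$ count its terms, variables, and edges. It is a *3-subgraph* if each of its terms has degree at least three. Its *leaves* are its variables of degree one, and $\partial\Gamma$ is its set of variables of odd degree.

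**Lemma EC.4.** *Fix $r\ge3$, $\Delta$, $L$, and $\gamma\in(0,1/4]$. For sufficiently small $\sigma>0$ and $s=\lfloor\sigma N\rfloor$, the following hold with high probability.*

*(G1) Every subgraph with $k\le2s$ satisfies $i-v\le(1+\gamma)k$.*

*(G2) Only $o(N)$ terms lie in a connected subgraph that has at most $L$ terms and contains a cycle.*

*(G3) Every set of $s$ variables meets at most $\gamma m$ scopes.*

*Proof.* Adding an edge does not decrease $i-v$, so it suffices to prove (G1) for complete scopes. A violation places $k$ scopes within $v=\lfloor(r-1-\gamma)k\rfloor$ variables. Its probability is at most
$$\binom mk\binom Nv(v/N)^{rk}\le\big(C(k/N)^\gamma\big)^k,\qquad C=C(r,\Delta).$$
For small $\sigma$, the sum over $1\le k\le2s$ tends to zero.

A connected subgraph with a cycle has $i\ge k+v$. Each of the finitely many types in (G2) thus has $O(N^{k+v-i})=O(1)$ expected copies, and Markov's inequality applies. The failure probability of (G3) is at most $2^N2^m(r\sigma)^{\gamma m}$, which tends to zero for small $\sigma$. □

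Call a 3-subgraph *small* if it has at most $s$ terms. By (G1), any 3-subgraph with $k\le2s$ terms has at least
$$2v-i=i-2(i-v)\ge k/2 \tag{EC.5}$$
leaves. For $|S|\le s/2$, let $\operatorname{cl}(S)$ be the union of all small 3-subgraphs whose leaves lie in $S$. The union of two such subgraphs again has its leaves in $S$. By (EC.5), it has at most $2|S|$ terms and is small. By induction, $\operatorname{cl}(S)$ has at most $2|S|$ terms.

We use the following result. It is Theorem 6.1 of Kothari et al. (2017), with the definitions of their §5 and their parameters $\tau=3$, $\zeta=1/2$, and $\mathrm{SMALL}=s$.

**Theorem EC.1 (Kothari et al. 2017).** *Let $2r\le s\le N/2$, and suppose every 3-subgraph with $k\le2s$ satisfies $2v-2i+\frac52k\ge0$. Give each term $e$ a pairwise uniform distribution $\nu_e$ on its scope. For $|S|\le s/2$, consider the distribution on the cube that is proportional to the product, over the terms $e$ of $\operatorname{cl}(S)$, of the marginal of $\nu_e$ on the neighbors of $e$ in $\operatorname{cl}(S)$. Let $\tilde{\mathbb E}\chi_S$ be the mean of $\chi_S$ under it. Then $\tilde{\mathbb E}$ is a pseudo-expectation of level $\lfloor s/6\rfloor$.*

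Property (G1) implies the hypothesis. Expand the marginal densities in monomials, noting that they have no terms of degree one or two. By (EC.5), the normalizing constant is one, and we obtain
$$\tilde{\mathbb E}\chi_S=\sum_{\Gamma\text{ small},\ \partial\Gamma=S}\ \ \prod_{e\in\Gamma}\mathbb E_{\nu_e}\chi_{\Gamma(e)}, \tag{EC.6}$$
where $\Gamma(e)$ is the set of neighbors of $e$ in $\Gamma$. Every subgraph in this sum lies in $\operatorname{cl}(S)$.

**Proof of Theorem 2.** (i) By Hoeffding's inequality and a union bound over assignments, the failure probability is at most $2^Ne^{-2N}$.

(ii) Let $n_{e,i}$ and $\xi_{e,i}$ be the variable and the sign in position $i$ of term $e$. Set $n_{e,0}=0$ and $\xi_{e,0}=1$. For $0\le i<j\le r$, Hoeffding's inequality shows that, except with probability $4^{N+1}e^{-2N}$,
$$\frac1m\sum_e\xi_{e,i}\xi_{e,j}\,x_{n_{e,i}}x'_{n_{e,j}}\le2\Delta^{-1/2}\quad\text{for all }x,x'\in\{\pm1\}^{N+1}.$$
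Grothendieck's inequality holds with constant two. For every feasible point of the basic SDP, it gives $|m^{-1}\sum_e\xi_{e,i}\xi_{e,j}X_{n_{e,i},n_{e,j}}|\le\theta$, where $\theta=4\Delta^{-1/2}$.

Average over $e$ the law of the signed arguments of $P$ under $\nu_e$, and let $f$ be the density of this average relative to the uniform distribution. Its part $f'$ of degrees one and two satisfies $|f'|\le r^2\theta$. Thus $(f-f'+r^2\theta)/(1+r^2\theta)$ is a pairwise uniform density that is at least $f/(1+r^2\theta)$. Hence $V^{\rm basic}\le(1+r^2\theta)\lambda(P)$, and Theorem 1 applies.

(iii) Assume $\varepsilon<1$. Take $\gamma=\varepsilon/4$, $\delta=\varepsilon/(4r)$, and $L=2r+1$, and suppose (G1)–(G3) hold. Choose a constant $t$ such that $b=\lceil N/t\rceil$ satisfies $2b\le\lfloor s/6\rfloor$ for large $N$. Let $c'$ be the constant of Proposition 3, and set $c=\min\{\sigma,c'/(3t)\}$. The rest of the argument is deterministic.

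Fix at most $cN$ variables, and let $g'$ be the resulting objective. Take any order of the other variables and any family of size at most $e^{cN}$. Cut the order into consecutive blocks $B_1,\dots,B_t$ of size at most $b$. Give the uniform distribution to each term that lies in some $\operatorname{cl}(B_j)$. There are at most $2N$ such terms. Give every other term a distribution attaining $\lambda(P)$, adjusted for its signs. Let $\tilde{\mathbb E}$ be given by Theorem EC.1.

If $\emptyset\ne S\subseteq B_j$, every subgraph in (EC.6) is nonempty and lies in $\operatorname{cl}(B_j)$. Its product is then zero. Hence $\tilde{\mathbb E}$ is uniform on each block.

Next, let $e$ be a term that is not counted in (G2), and let $S$ be a nonempty subset of its scope. By (EC.5), a subgraph $\Gamma$ in (EC.6) has at most $2r$ terms, and each of its components has a leaf in $S$. Adding all edges of $e$ therefore gives a connected subgraph, which must be a tree. If this tree had another term, one farthest from $e$ would have a leaf of $\Gamma$ outside the scope of $e$. So $e$ is the only term of $\Gamma$. It follows that $\tilde{\mathbb E}$ agrees with $\nu_e$ on this scope.

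Call a term *good* if it lies in no $\operatorname{cl}(B_j)$, is not counted in (G2), and contains no fixed variable. A good term has $\tilde{\mathbb E}T_\delta g_e\ge\lambda(P)-r\delta$, and every other term of $g'$ contributes a nonnegative amount. By (G2) and (G3),
$$\tilde{\mathbb E}T_\delta g'\ge\lambda(P)-r\delta-2/\Delta-\gamma-o(1).$$
Suppose $\beta\le1$ is feasible in the definition of $V^{\rm sos}$ for $g'$. Then $h=\beta-g'\le1$ has degree at most $r$. For large $N$, we have $e^{2cN}+1\le e^{c'b}$. Observation 1 and Proposition 3 give $\beta\ge\tilde{\mathbb E}T_\delta g'-e^{-c'b}$, which is at least $\lambda(P)-2/\Delta-\varepsilon$ for large $N$. □

**Proof of Corollary 1.** A binary tree with fewer than $2^{cN}$ leaves has a leaf of depth less than $cN$. Apply Theorem 2(iii) at that leaf. If it uses S-NLP, first apply Proposition 2. With high probability, every variable lies in $O(\log N)$ scopes, so the resulting family has size at most $N^{O(1)}e^{cN/2}\le e^{cN}$. □

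## EC.5. Proof of Theorem 3

We use the following gadgets of Trevisan et al. (2000). For an equation $z_uz_vz_w=\xi$, there is a fixed graph with nonnegative weights on $u,v,w$, a reference vertex, and at most $A$ auxiliary vertices, where $A$ is an absolute constant. Give the reference vertex the value $+1$ and maximize the cut weight over the auxiliary vertices. The maximum equals $\alpha$ if the equation holds and is at most $\alpha-1$ otherwise. Here $\alpha=8$ for $\xi=1$ and $\alpha=9$ for $\xi=-1$.

*The instance.* Take $m=\Delta n$ random equations on $n$ variables. Attach a gadget to each, with one common reference vertex. The graph has $N\le(A+2)m$ vertices and $O(N)$ edges. With high probability, $\sum_e\alpha_e=(17/2+o(1))m$. Negating all vertices preserves a cut, so Theorem 2(i) bounds the maximum cut weight by
$$\big(8+\Delta^{-1/2}+o(1)\big)m. \tag{EC.7}$$
Fix a small $\gamma>0$. We may also assume that Lemma EC.4 holds for the equations, with $L=\lceil1/\gamma\rceil$ and $s=\Omega(n)$. A 3-subgraph is now simply a set of equations. Choose a constant $t$ such that $b=21\lceil N/t\rceil$ satisfies $2b\le\lfloor s/6\rfloor$.

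*Forests.* Cut any order of the vertices into blocks $B_1,\dots,B_t$ of size at most $\lceil N/t\rceil$. Let $Z_j$ consist of the original variables in $B_j$ and the variables of every equation with an auxiliary vertex in $B_j$. Then $|Z_j|\le3|B_j|$, and $C_j=\operatorname{cl}(Z_j)$ has at most $6|B_j|$ equations.

By (G1), a component of $C_j$ with $k$ equations has at most $\gamma k+1$ edges outside a spanning tree. Mark the equation at each such edge. A component with $k>L$ receives at most $2\gamma k$ marks, and (G2) covers the smaller components that contain a cycle. At most $12\gamma N+o(n)$ equations are marked in total. The unmarked equations of each $C_j$ form a forest.

Give the marked equations the uniform distribution, and give every other equation the uniform distribution on its solutions. Let $\tilde{\mathbb E}$ be given by Theorem EC.1.

*Independent variables for each block.* Root each tree of the $j$-th forest at a variable. Each equation has two child variables. Declare one of them *dependent*, by an independent fair choice. Let $S_j$ contain the variables of $Z_j$ and $C_j$ that are not dependent. Then $|S_j|\le b$.

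We claim that $\tilde{\mathbb E}$ is uniform on $S_j$. Let $\Gamma$ be small with $\emptyset\ne\partial\Gamma\subseteq S_j$. Every leaf of $\Gamma\cup C_j$ lies in $Z_j$: it is either a leaf of $C_j$ or an element of $S_j$ outside $C_j$. By (EC.5), this union is small, so $\Gamma\subseteq C_j$. If $\Gamma$ had no marked equation, the dependent child of one of its deepest equations would lie in $\partial\Gamma$, which is impossible. Every product in (EC.6) therefore vanishes.

Introduce disjoint copies of $S_1,\dots,S_t$. Substituting for each copy the variable it represents turns $\tilde{\mathbb E}$ into a pseudo-expectation $\tilde{\mathbb E}'$ on the copies. It has the same level and is uniform on each copy of $S_j$.

*Decoding.* The equation above a dependent variable expresses it as a signed product of its sibling, which lies in $S_j$, and its parent variable. Repeat this substitution while the parent is dependent. This writes each variable of $Z_j$ as a signed monomial in $S_j$.

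The probability that at least $l$ substitutions are needed is at most $2^{-l}$. Fix $l$ with $3(A+1)2^{-l}\le\gamma$, and replace the monomial by $1$ whenever $l$ or more substitutions are needed. One gadget uses at most $3(A+1)$ of these monomials. We can thus fix the random choices so that at most $\gamma m$ gadgets use a replaced monomial.

Define an assignment $\psi$ of the graph from the copies as follows. The reference vertex equals $+1$. An original variable in $B_j$ takes the value decoded from the copy of $S_j$. An auxiliary vertex in $B_j$ takes its value in a fixed optimal completion of the three values decoded from that copy. Then $\psi$ on $B_j$ depends only on the $j$-th copy, and each gadget depends on at most $3(A+1)l$ copied variables.

*The bound.* If $\Gamma$ is a bounded set of unmarked equations, it is the only small set with boundary $\partial\Gamma$. Otherwise, a nonempty symmetric difference would violate (EC.5). By (EC.6), $\tilde{\mathbb E}\chi_{\partial\Gamma}=\prod_{e\in\Gamma}\xi_e$. Thus every unmarked equation, and every decoding identity that was not replaced, holds with probability one in the local distributions of $\tilde{\mathbb E}$.

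For an unmarked equation whose gadget uses no replaced monomial, the gadget's cut weight under $\psi$ is therefore $\alpha_e$ with probability one. Take $\delta=\gamma/(3(A+1)l)$. After noise on the copies, its mean is at least $(1-\gamma)\alpha_e$. The other gadgets contribute nonnegative amounts. If $W=\Theta(m)$ is the total edge weight and $g$ is the cut weight divided by $W$, then
$$W\,\tilde{\mathbb E}'T_\delta(g\circ\psi)\ge\big(17/2-O(\gamma)-o(1)\big)m,$$
with an absolute constant in $O(\gamma)$.

Let $\beta\le1$ be feasible for $V^{\rm sos}$. The function $h=(\beta-g)\circ\psi$ has bounded degree. Composing the spaces of Observation 1 with $\psi$ does not increase their dimensions. For families of size at most $e^{cN}$, with $c>0$ small enough, Proposition 3 gives
$$W\beta\ge\big(17/2-O(\gamma)-o(1)\big)m .$$
Comparing this with (EC.7), for $\Delta$ large and $\gamma$ small, completes the proof. □
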